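\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\title{On the Existence of Almost Globally Convergent CLF-CBF Quadratic Programs for Multi-Input Nonlinear Systems in Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

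\begin{document}
\maketitle

\begin{abstract}
A quadratic program (QP) that combines a control Lyapunov function (CLF) with control barrier functions (CBFs) keeps a system safe, but may trap it at stable equilibria, limit cycles or other attractors. We ask when all of these can be removed by jointly designing the CLF, the stabilizing nominal controller and the two comparison functions of the QP, with the barriers left as given.
We consider smooth, smoothly globally stabilizable control-affine systems with unconstrained inputs and at least four states. The barriers are proper, strict CBFs whose unsafe sets are disjoint and of arbitrary smooth shape.
Under three rank conditions, which require at least two inputs, we prove that some design makes the origin attract almost every safe state if and only if a dense set of safe states can be safely steered to the origin in open loop. The resulting CLF is compatible with all the barriers at once, and no stable limit cycle exists.
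With analytic barriers, the rank conditions hold for every controllable linear system with at least two independent inputs and for fully actuated first- and second-order systems.
For compact safe sets, three auxiliary integrators and a modified barrier extend the equivalence to any number of states and inputs, under the Lie rank condition on the plant alone. Without such an extension, it fails for single-input systems in every dimension $n\ge2$.
\end{abstract}

\section{Introduction}

A safety-critical controller has to keep the state away from unsafe regions and bring it to a target. The QP framework of \cite{Ames2014} assigns the first task to CBFs and the second to a CLF, and relaxes the CLF constraint when the two conflict. Safety then holds by construction, whereas convergence can be lost.

In \cite{Reis2021}, the framework was shown to create asymptotically stable equilibria on the boundary of the safe set. In \cite{Tan2024}, the QP was centered at a stabilizing nominal controller, which eliminates the undesirable interior equilibria and some of the boundary ones. Reis and Aguiar \cite{Reis2024} then asked whether the CLF can be chosen so that none of the remaining equilibria is stable, and called such a CLF \emph{compatible}. They gave compatibility tests and an adaptation strategy for quadratic CLFs and CBFs, with linear or driftless full-rank dynamics. They left open the treatment of general systems and barriers, and the exclusion of attractors other than equilibria.

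Both difficulties are real. In \cite{Mestres2025}, safety filters were shown to produce limit cycles, and a nonconvex obstacle was exhibited for which every stabilizing nominal controller leaves a stable undesirable equilibrium. The positive results that we know of rely on special structure. In \cite{Notomista2022}, the obstacles are first mapped to convex ones. In \cite{Mestres2026}, global stability conditions are obtained for linear systems with one affine barrier. In \cite{Chen2026}, a linear nominal controller and the filter parameters are optimized numerically to improve convergence, without a guarantee that the undesirable attractors disappear. Navigation functions \cite{Koditschek1990} give almost global convergence among general obstacles, but under full actuation, and their saddle points prevent them from being CLFs. The converse theorems in \cite{MestresCortes,Quartz2025} concern certificates under which an entire safe set is attracted to the target, which a continuous feedback cannot achieve around a bounded obstacle.

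No design can succeed unless the plant itself admits safe motions to the target. This work shows that, for a large class of underactuated nonlinear systems, this is the only obstruction. Throughout, the plant is smooth and smoothly globally stabilizable, the inputs are unconstrained, and the barriers are proper, strict CBFs with disjoint unsafe sets. Our contributions are the following.
\begin{enumerate}[label=\roman*)]
\item In dimension $n\ge4$ and under three rank conditions, we prove that the CLF, the nominal controller and the comparison functions can be chosen to make the QP almost globally convergent if and only if the safely steerable states are dense (Theorem~\ref{thm:main}). The feedback is static and locally Lipschitz, and the shape and topology of the obstacles are unrestricted. For these systems, this settles both questions left in \cite{Reis2024}, provided that the nominal controller is designed together with the CLF. The theorem also covers safety filters.
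\item For $n\ge4$ and analytic barriers, we verify the rank conditions for controllable linear systems with at least two independent inputs and for fully actuated first- and second-order systems (Section~\ref{sec:classes}).
\item For compact safe sets and plants satisfying the Lie rank condition, we remove the restrictions on the numbers of states and inputs by adding three integrators and modifying the barrier (Section~\ref{sec:aux}).
\item In every dimension $n\ge2$, we give a single-input linear system whose interior safe states are all safely steerable, but which has no compatible design (Section~\ref{sec:example}).
\end{enumerate}

The proof has three parts. States pressed against the boundary can slide along it to finitely many points. From those points we choose safe routes to the target that together meet each orbit of the stabilized drift at most once, so that a single CLF can decrease along the drift and along all the routes (Section~\ref{sec:routes}). Finally, a volume expansion argument turns these open-loop motions into a feedback, which we show to be the solution of a QP (Section~\ref{sec:convergence}). That argument uses Rantzer's density criterion \cite{Rantzer2001}, the covering of a state space by tubes of trajectories as in \cite{Ancona1999}, and Rifford's idea of making the singular set of a semiconcave CLF repulsive \cite{Rifford2002,Rifford2005}.

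\section{Preliminaries}

\subsection{Notation}

Smooth means $C^\infty$. The open ball with center $y$ and radius $r$ is $B(y,r)$. For a vector field $P$ and a function $\varphi$, we write $L_P\varphi=\inner{\nabla\varphi}{P}$. For a matrix field $g$ with columns $g_1,\dots,g_m$, we write $L_g\varphi=g^{\mathsf T}\nabla\varphi\in\R^m$. A \emph{cutoff} is a smooth, compactly supported function with values in $[0,1]$, and a product with a cutoff is extended by zero. The $d$-dimensional Hausdorff measure is $\mathcal H^d$, and \emph{null} refers to Lebesgue measure. Open-loop inputs are piecewise continuous.

\subsection{Accessibility}

A smooth control-affine system on a $d$-dimensional manifold has \emph{full Lie rank} at a point if its drift, its input fields and their iterated brackets span the tangent space there. We use Krener's theorem \cite{Krener1974} in the following form. Suppose that the Lie rank is full everywhere, and fix a state $x$, a neighborhood of $x$, a time bound and an open ball of input values. Then the states reachable from $x$ by piecewise constant inputs in that ball, within the time bound and without leaving the neighborhood, contain a nonempty open set. The same holds in reverse time. We call such a motion a \emph{detour}.

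\begin{lem}[Avoidance]\label{lem:avoid}
Suppose that the Lie rank is full on a $d$-dimensional manifold, and let $\mathcal H^{d-1}(E)=0$. Fix a state $x$ and an input whose trajectory from $x$ exists on $[0,T]$. Then an arbitrarily short detour, with inputs in any prescribed open ball, takes $x$ to a state whose trajectory under the fixed input avoids $E$ on $[0,T]$.
\end{lem}
\begin{proof}
Let $\phi_t$ be the flow of the fixed input. The initial states whose trajectories meet $E$ form the image of a subset of $E\times[0,T]$ under the locally Lipschitz map $(y,t)\mapsto\phi_t^{-1}(y)$. Since $\mathcal H^d(E\times[0,T])=0$, this image is null. It cannot contain the open set given by Krener's theorem.
\end{proof}

\subsection{The CLF-CBF Quadratic Program}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $f$ and $g$ smooth. The target is the origin, and the safe set is $\C=\{x:h_i(x)\ge0,\ i=1,\dots,N\}$. Given a weight $p\ge0$ and a nominal controller $k$, the input $u^\star(x)$ is obtained from
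\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{(u,\delta)\in\R^{m+1}}\ &\tfrac12|u-k(x)|^2+\tfrac12p\,\delta^2\\
\text{s.t.}\quad &L_fV+\inner{L_gV}{u}+\gamma(V)\le\delta,\\
&L_fh_i+\inner{L_gh_i}{u}+\alpha(h_i)\ge0,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
For $p>0$, this is the controller of \cite{Tan2024} that is adopted in \cite{Reis2024}. For $p=0$, it is the safety filter of $k$.

\begin{defn}[Design]\label{def:design}
A \emph{design} $(V,k,\gamma,\alpha)$ consists of a smooth, proper, positive definite function $V$, a feedback $k$, a class $\mathcal K$ function $\gamma$ and an extended class $\mathcal K_\infty$ function $\alpha$, the last three locally Lipschitz, such that
\begin{equation}\label{eq:clf}
L_fV+\inner{L_gV}{k}\le-\gamma(V)\qquad\text{on }\R^n.
\end{equation}
\end{defn}

Thus $V$ must be a CLF on the whole state space, obstacles included, and $k$ must be globally stabilizing.

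\begin{defn}[Compatibility and Convergence]
Suppose that \eqref{eq:QP} is feasible on $\C$ and that $u^\star$ is locally Lipschitz there. The design is \emph{compatible} if the origin is the only Lyapunov stable equilibrium of the closed loop on $\C$. It is \emph{almost globally convergent} if the origin is asymptotically stable and attracts all of $\C$ except a null set.
\end{defn}

In \cite{Reis2024}, compatibility is defined for one barrier at a time. Here all the barriers are enforced together, and the two notions agree for $N=1$.

\begin{defn}[Safe Steerability]
A state in $\Int\C$ is \emph{safely steerable} if some open-loop input produces a trajectory from it that stays in $\Int\C$ and converges to the origin.
\end{defn}

\begin{assum}[Stabilized Drift]\label{as:drift}
There are a smooth, proper, positive definite $V_0$ and a locally Lipschitz class $\mathcal K$ function $\gamma_0$ with $L_fV_0\le-\gamma_0(V_0)$.
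\end{assum}

By the converse Lyapunov theorem \cite{Lin1996}, any plant with a smooth globally stabilizing feedback takes this form once that feedback is absorbed into $f$. In \eqref{eq:QP}, this only shifts $u$ and $k$ by the same amount.

\begin{assum}[Barriers]\label{as:barriers}
Each $h_i$ is smooth, $h_i(0)>0$, and $|h_i(x)|\to\infty$ as $|x|\to\infty$. The sets $\{h_i\le0\}$ are pairwise disjoint. Each $h_i$ is a strict CBF on its zero set: $L_fh_i>0$ wherever $h_i=0$ and $L_gh_i=0$.
\end{assum}

Put $h=\min_ih_i$. By properness, there is $s_0\in(0,h(0))$ such that the sets $\{h_i\le s_0\}$ are still disjoint. Hence $h$ is smooth near the closure of the bounded collar $\N=\{|h|<s_0\}$, and $\partial\C=\{h=0\}$ is a compact hypersurface on which $\nabla h\ne0$. On $\Oo=\{x\in\N:L_gh\ne0\}$, define
\begin{equation}\label{eq:YZX}
Y=\frac{g\,L_gh}{|L_gh|^2},\qquad Z=f-(L_fh)Y,\qquad X_l=g_l-(L_{g_l}h)Y,
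\end{equation}
and write $Xv=\sum_lv_lX_l$. Then $L_Yh=1$ and $L_Zh=L_{X_l}h=0$. By Assumption~\ref{as:barriers}, the compact set $\{x\in\partial\C:L_fh\le0\}$ lies in $\Oo$. Let
\[
\Oo_-=\{x\in\Oo:L_fh<0\},\qquad \Omega=\Oo_-\cap\partial\C .
\]
The set $\Omega$ is the part of the boundary where the drift points out of $\C$. The motions of \eqref{eq:plant} inside $\Omega$ are those of the \emph{sliding system}
\begin{equation}\label{eq:sliding}
\dot x=Z(x)+X(x)v,\qquad x\in\Omega,\quad v\in\R^m.
\end{equation}

\begin{assum}[Rank Conditions]\label{as:rank}
The dimension is $n\ge4$, and:
\begin{enumerate}[label=(\roman*)]
\item the plant \eqref{eq:plant} has full Lie rank on $\Int\C\setminus\{0\}$;
\item the closed set $\D=\{x\in\C:\rank[\,f(x)\ \ g(x)\,]\le2\}$ satisfies $\mathcal H^{n-1}(\D)=0$;
\item the sliding system \eqref{eq:sliding} has full Lie rank on $\Omega$.
\end{enumerate}
\end{assum}

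\begin{rem}
These conditions are local and are unaffected by a smooth preliminary feedback. Condition (ii) forces $m\ge2$ and is automatic if $\rank g\ge3$ everywhere. The number of inputs need not grow with $n$.
\end{rem}

\section{Escape Routes from the Boundary of the Safe Set}\label{sec:routes}

In this section and the next, Assumptions~\ref{as:drift}--\ref{as:rank} hold and the safely steerable states are dense in $\C$.

We first arrange that $L_XV_0\ne0$ on a dense subset of $\Omega$. By Assumption~\ref{as:rank}(iii), $X$ does not vanish on any open subset of $\Omega$, so $X\neq0$ on a countable dense subset. Add to $V_0$ the product of $\inner{c}{x}$ with a cutoff supported in $\N$ and equal to one near $\partial\C$. Any small $c$ outside countably many hyperplanes has the desired effect, and Assumption~\ref{as:drift} persists with $\gamma_0/2$. We keep the names $V_0$ and $\gamma_0$.

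Fix $c_0>0$ such that $\T=\{V_0<c_0\}$ has its closure in $\{h>s_0\}$. The field $V_0f/|L_fV_0|$ has a complete flow $\phi_t$ on $\R^n\setminus\{0\}$, along which $\log V_0$ decreases at unit rate. Therefore
\[
\Pi(x)=\phi_{\log(V_0(x)/c_0)}(x)
\]
is a smooth submersion of $\R^n\setminus\{0\}$ onto $\partial\T$ whose fibers are the orbits of $f$.

Consider the set where the sliding drift fails to decrease $V_0$,
\[
Q=\{x\in\partial\C:L_fh\le0,\ L_ZV_0\ge0\}.
\]
It is compact. It lies in $\Omega$, because $Z=f$ wherever $L_fh=0$.

\begin{lem}[Exit Points]\label{lem:exits}
There are points $y_1,\dots,y_J\in\Omega\setminus\D$ on distinct orbits of $f$, and fields $w_j=Z+X\bar v_j$ with $\bar v_j$ constant and $L_{w_j}V_0(y_j)<0$, with the following property. For every $\varrho>0$, there are $r,R>0$ and a compact set $Q_1\subset\Omega$ such that each $x\in Q\setminus\bigcup_iB(y_i,\varrho)$ is joined to some $y_j$ by a trajectory of \eqref{eq:sliding} in $Q_1$ with input bounded by $R$. This trajectory consists of an arc that avoids all the balls $B(y_i,2r)$, followed by an integral arc of $w_j$ that avoids those with $i\ne j$.
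\end{lem}
\begin{proof}
All motions in this proof are those of \eqref{eq:sliding}. If $Q$ is empty, take $J=0$. Otherwise, let $x\in Q$ and apply Krener's theorem three times. There is an open set $O'$ of states reachable from $x$. For a point $x'\in O'$, there is an open set $O''\subset O'$ of states from which $x'$ is reachable, and an open set $O$ of states reachable from $x'$. By continuous dependence, every state near $x$ can be steered into $O''$, and hence to every point of $O$. By compactness, there are nonempty open sets $O_1,\dots,O_J\subset\Omega$ such that each $x\in Q$ can reach every point of some $O_j$.

Each orbit of $f$ meets $\Omega$ transversally, hence in a countable set, and $\D\cap\Omega$ is null in $\Omega$. We can therefore choose points $y_j\in O_j\setminus\D$ on distinct orbits with $L_XV_0(y_j)\ne0$, and then $\bar v_j$ with $L_{w_j}V_0(y_j)<0$. Put $E=\{y_1,\dots,y_J\}$. Take a short integral arc of $w_j$ in $O_j$, from a point $y_j^-$ to $y_j$, that meets $E$ only at its end. Krener's theorem in reverse time gives a nonempty open set $O_j^-\subset O_j$ whose points reach $y_j^-$ with inputs in the unit ball, inside a fixed compact subset of $\Omega\setminus E$.

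Each $x\in Q\setminus E$ can be steered into some $O_j^-$. By Lemma~\ref{lem:avoid}, this can be done without meeting $E$. The same input works on a compact neighborhood of $x$, and the resulting trajectories fill a compact subset of $\Omega\setminus E$. Finitely many such neighborhoods cover $Q\setminus\bigcup_iB(y_i,\varrho)$. Continue each trajectory to $y_j^-$, and then along $w_j$ to $y_j$. This gives $R$ and $Q_1$, and every sufficiently small $r$ has the stated property.
\end{proof}

The next lemma is a general position statement for trajectories of \eqref{eq:plant}. It is the reason for assuming $n\ge4$: curves can be made disjoint in an orbit space of dimension at least three.

\begin{lem}[Escape Routes]\label{lem:routes}
There are trajectories $\zeta_j:[0,T_j]\to\C\setminus\{0\}$ of \eqref{eq:plant}, $j=1,\dots,J$, with smooth inputs, such that:
\begin{enumerate}[label=(\roman*)]
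\item $\zeta_j(0)=y_j$ and $\dot\zeta_j(0)=2w_j(y_j)-f(y_j)$;
\item $h(\zeta_j(t))>0$ for $t>0$, and $\zeta_j(T_j)\in\T$;
\item the curves $\Pi\circ\zeta_j$ are smooth embeddings with pairwise disjoint images.
\end{enumerate}
\end{lem}
\begin{proof}
The velocity in (i) is produced by some constant input. It points into $\Int\C$, since the derivative of $h$ along it is $-L_fh>0$. It is not parallel to $f$, since $w_j(y_j)\neq0$ is tangent to $\partial\C$ and $f(y_j)$ is not. Hold this input on a short interval $[0,t_0]$. The resulting initial arcs lie in $\N\setminus\D$, lie in $\Int\C$ for $t>0$, and have disjoint embedded projections.

From the end of each initial arc, a detour reaches a safely steerable state. Continue from there until just after the state first enters $\T$. By Lemma~\ref{lem:avoid}, we may assume that the whole trajectory avoids $\D$. By an $L^1$-small change after time $t_0$, we may also assume that the input is smooth. It remains to obtain (iii).

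\smallskip\noindent\textbf{Step 1: immersion.}
Fix $j$ and denote the input by $u$. The projected velocity is $\Gamma(x)u$, where $\Gamma=(D\Pi)g$. Outside $\D$, we have $\rank\Gamma=\rank[f\ g]-1\ge2$. Let $\kappa$ be smooth, zero on $[0,t_0/2]$ and one on $[t_0,T_j]$. For $c=(c',c'')\in\R^{2m}$, let $x_c$ be the trajectory of
\[
u_c(t)=u(t)+\kappa(t)(c'\cos\omega t+c''\sin\omega t),
\]
and put $\Theta(c,t)=\Gamma(x_c(t))u_c(t)$. Integration by parts in the variational equation gives $\partial_cx_c|_{c=0}=O(1/\omega)$, uniformly in $t$. Hence, on $[t_0,T_j]$,
\[
\partial_c\Theta(0,t)=\Gamma(x_0(t))\,[\,\cos(\omega t)I_m\ \ \sin(\omega t)I_m\,]+O(1/\omega).
\]
Fix $\omega$ so large that this matrix has rank at least two for all such $t$. For small $c$, the zeros of $\Theta$ with $t\ge t_0$ then lie locally in submanifolds of dimension $2m-1$, so their projection to the $c$-space is null. Choose a small $c$ outside that projection. On $[0,t_0]$, the projected velocity remains nonzero by continuity. We thus obtain trajectories $\zeta_j$, with smooth inputs $u_j$, that satisfy (i) and (ii) and have immersed projections.

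\smallskip\noindent\textbf{Step 2: injectivity.}
Extend each $u_j$ slightly beyond $T_j$. For $\tau\in(0,t_0/2)$ and $\epsilon>0$, call an input \emph{close} to $u_j$ if its duration lies in $[T_j,T_j+\tau]$, it equals $u_j$ on $[0,\tau]$, and it differs from $u_j$ by at most $\epsilon$ at all times. Choose $\tau$, and then $\epsilon$, so small that every close input has the following two properties. Its trajectory avoids the origin and satisfies (i) and (ii). On each time window $[t,t+2\tau]$, its projected velocity has positive inner product with $(\Pi\circ\zeta_j)'(t)$. In particular,
\begin{equation}\label{eq:local}
\text{distinct times at most $2\tau$ apart give distinct projections.}
\end{equation}

We rebuild the routes one at a time, piece by piece. The first pieces, on $[0,\tau]$, are kept for all $j$. Divide $[\tau,T_j]$ into intervals of length at most $\tau/2$. Each later piece consists of a detour with inputs within $\epsilon/2$ of the current value of $u_j$, followed by the restriction of $u_j$ to the next interval. If the detours are short enough, the pieces last at most $\tau$ and the complete input is close to $u_j$.

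We require the projection of each new piece to miss the projections of all existing pieces except its predecessor. Let $E$ be the union of the orbits of $f$ through the pieces to be missed. It is closed in $\R^n\setminus\{0\}$. It is also a finite union of locally Lipschitz images of planar strips, so $\mathcal H^{n-1}(E)=0$ because $n\ge4$. The endpoint of the predecessor is not in $E$: use \eqref{eq:local} for the piece before the predecessor, and the inductive requirement for all the others. A short detour from that endpoint therefore avoids $E$, and by Lemma~\ref{lem:avoid} it can be chosen so that the rest of the new piece does too.

Together with \eqref{eq:local}, this makes the projections injective and mutually disjoint. Finally, approximate the inputs in $L^1$ by smooth close inputs. Property \eqref{eq:local} and the immersion property still hold. Points on different routes, or at times at least $2\tau$ apart, keep distinct projections by compactness.
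\end{proof}

We now construct the CLF. Fix $\varrho$ so small that the closed balls $\overline B(y_j,\varrho)$ are disjoint, lie in $\Oo_-$, and satisfy $L_{w_j}V_0<0$ on $\overline B(y_j,\varrho)$. Take $r$, $R$ and $Q_1$ from Lemma~\ref{lem:exits}. We may decrease $r$ and enlarge $R$ and $Q_1$. We therefore assume that $2r<\varrho$, that $R\ge|\bar v_j|$, and that $Q_1\supset\partial\C\cap\overline B(y_j,\varrho)$ for all $j$.

By Lemma~\ref{lem:routes}(iii), there is a smooth function $b$ on $\partial\T$ with
\[
b(\Pi(\zeta_j(t)))=-t-\log V_0(\zeta_j(t))\qquad\text{for all } j \text{ and } t.
\]
Let $\theta$ be a cutoff on $\R$ that equals one on the values of $\log V_0$ along the routes and satisfies $|\theta'|\max|b|<1$. Define
\begin{equation}\label{eq:V1}
V_1=V_0\exp\big(\theta(\log V_0)\;b\circ\Pi\big).
\end{equation}
This function equals $V_0$ near the origin and outside a compact set. Since $L_f(b\circ\Pi)=0$,
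\[
L_f\log V_1=\big(1+\theta'(\log V_0)\,b\circ\Pi\big)L_f\log V_0<0\qquad\text{on }\R^n\setminus\{0\}.
\]
Moreover, $V_1(\zeta_j(t))=e^{-t}$. As $w_j(y_j)$ is the average of $f(y_j)$ and $\dot\zeta_j(0)$, we get $L_{w_j}V_1(y_j)<0$. Decrease $r$ so that $L_{w_j}V_1<0$ on $B(y_j,2r)$.

Let $\sigma_j$ be a cutoff supported in $B(y_j,2r)$ and equal to one on $B(y_j,r)$. Put $\sigma=\sum_j\sigma_j$ and $F=f+\sum_j\sigma_j(w_j-f)$. Then
\begin{equation}\label{eq:F}
L_FV_0<0\ \text{ and }\ L_FV_1<0\ \text{ on }\R^n\setminus\{0\},\qquad L_Fh=(1-\sigma)L_fh\ \text{ on }\N.
\end{equation}
Each route is an embedded arc, so its input extends to a smooth feedback. Let $P_j$ be the corresponding closed-loop field, of which $\zeta_j$ is an integral curve. The route meets $\partial\C$ only at $y_j$, where $L_{P_j}h>0$. Hence there are $s_1\in(0,s_0)$ and cutoffs $\chi_j$, equal to one near the image of $\zeta_j$ and with disjoint supports $U_j\not\ni0$, such that
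\begin{equation}\label{eq:tubes}
L_{P_j}V_1<0\ \text{ on }U_j,\qquad U_j\cap\{h\le s_1\}\subset B(y_j,r)\cap\{L_{P_j}h>0\}.
\end{equation}
In particular, the compact set $Q_2=Q_1\setminus\bigcup_jB(y_j,r)$ is disjoint from every $U_j$.

\begin{prop}[The Reshaped CLF]\label{prop:V}
There is a smooth positive definite function $V$, equal to $V_0$ near the origin and outside a compact set, such that:
\begin{enumerate}[label=(\roman*)]
\item $L_fV<0$ and $L_FV<0$ on $\R^n\setminus\{0\}$;
\item $L_{P_j}V<0$ on $U_j$ for each $j$;
\item $L_YV>0$ on $Q_2$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\beta_0$ be a cutoff equal to one near $Q_2$ and supported in $\Oo_-\setminus\bigcup_jU_j$. Fix $\Lambda>0$ with $\Lambda+L_YV_1>0$ on $Q_2$, and set
\[
V=V_1+\Lambda\epsilon\,\beta_0\arctan(h/\epsilon),\qquad\text{so that}\qquad
\nabla V=\nabla V_1+\frac{\Lambda\beta_0}{1+h^2/\epsilon^2}\nabla h+O(\epsilon).
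\]
On $Q_2$ we have $L_YV=L_YV_1+\Lambda$, which gives (iii). Property (ii) follows from \eqref{eq:tubes}. On the compact support of $\beta_0$, both $L_fh$ and $L_Fh$ are nonpositive. Hence (i) and the positivity of $V$ hold for small $\epsilon>0$.
\end{proof}

Property (iii) says that pushing into the obstacle decreases $V$ near $Q_2$. A nominal controller may therefore request any tangential motion there, as long as it also pushes hard enough. The barrier constraint cancels the push and leaves the tangential motion.

\section{Almost Global Convergence in the CLF-CBF Framework}\label{sec:convergence}

We now introduce a convex family of safe feedbacks. We show that one of them brings almost every safe state to the origin, and that each of them is the solution of \eqref{eq:QP} for some design.

By properness of the barriers, there is a locally Lipschitz extended class $\mathcal K_\infty$ function $\alpha_0$ such that $\alpha_0(s)=s$ for $s\le s_0$, and $L_fh_i+\alpha_0(h_i)\ge0$ wherever $h_i\ge2s_0$. We will take $\alpha=a\alpha_0$ with $a\ge1$ large.

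Let $\vartheta$ be a cutoff supported in $\Oo$ and equal to one near $\{x\in\partial\C:L_fh\le0\}$. Let $\beta$ be a cutoff supported in $\{x\in\Oo:L_YV>0\}$ and equal to one near $Q_2$. Choose $R'>0$ with $R'|L_fh|\ge R$ on $Q_1\cup\bigcup_j\overline B(y_j,\varrho)$.

\begin{defn}[Auxiliary System]
For $a\ge1$, let $\mu_a=\vartheta\max\{0,-L_Fh-ah\}$. The \emph{auxiliary system} is
\begin{equation}\label{eq:aux}
\dot x=\Psi_a(x,v,v')=F+\mu_a\,(Y+\beta Xv)+\sum_jv_j'\,\chi_j\,(P_j-F),
\end{equation}
with inputs $v\in[-R',R']^m$ and $v'\in[0,1]^J$.
\end{defn}

The term $\mu_aY$ is the correction made by a safety filter. The input $v$ slides the state along the boundary, and $v'_j$ switches on the $j$-th route. The field $\Psi_a$ has the form $f+gu$, with $u$ locally Lipschitz in $x$ and affine in $(v,v')$. Choose $0<c_1<c_0<c_2$ such that the supports of $\sigma$, $\vartheta$ and all $\chi_j$ lie in $\{c_1<V_0<c_2\}$. Outside these supports, $u=0$ and $\Psi_a=f$. Put
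\[
\T_0=\{V_0<c_1\},\qquad \X=\C\cap\{V_0\le c_2\},\qquad S_a=\{x\in\Oo:\mu_a>0,\ L_YV>0\}.
\]
Only $\mu_a$, $\Psi_a$ and $S_a$ depend on $a$.

\begin{lem}\label{lem:family}
Let $M=\sup_\N|L_Fh|$. For all large $a$, the following statements hold on $\C$ for all inputs $(v,v')$:
\begin{enumerate}[label=(\roman*)]
\item $\mu_a=\max\{0,-L_Fh-ah\}$ in $\N$. Wherever $\mu_a>0$, we have $h\le M/a$ and $L_fh<0$, and the state lies outside all $B(y_j,r)$ and all $U_j$.
\item $L_{\Psi_a}h_i+a\alpha_0(h_i)\ge0$ for all $i$. Wherever $\mu_a>0$, equality holds for the barrier with $h_i=h$.
\item $L_{\Psi_a}V<0$ outside $S_a\cup\{0\}$.
\end{enumerate}
In particular, $\C$ and $\X$ are forward invariant for \eqref{eq:aux}.
\end{lem}
\begin{proof}
Suppose that $x\in\C\cap\N$ and $L_Fh+ah<0$. Then $h\le M/a$, and \eqref{eq:F} gives $L_fh<0$ and $\sigma<1$. For large $a$, compactness places $x$ in $\{\vartheta=1\}$, and \eqref{eq:tubes} places it outside every $U_j$. This proves (i).

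On $(\C\cap\N)\setminus\bigcup_jU_j$, we have $L_{\Psi_a}h=\max\{L_Fh,-ah\}$. On $\C\cap U_j\cap\{h\le s_1\}$, we have $L_{\Psi_a}h=v'_j\chi_jL_{P_j}h\ge0$. These two cases prove (ii) at points where $h_i\le s_1$, as well as the equality statement. For points with $h_i>s_1$, take a compact set containing $\X$ and all the sets $\{0\le h_i\le2s_0\}$. On its intersection with $\C$, the field $\Psi_a$ is bounded uniformly in $a$, because $\mu_a\le M$. So (ii) holds there for large $a$. Outside this compact set, $\Psi_a=f$ and (ii) follows from the choice of $\alpha_0$.

Where $\mu_a=0$, the field $\Psi_a$ is either $F$ or, on $U_j$, a convex combination of $F$ and $P_j$. Where $\mu_a>0$ and $L_YV\le0$, we have $\beta=0$ and $L_{\Psi_a}V=L_FV+\mu_aL_YV$. In both cases, (iii) follows from Proposition~\ref{prop:V}.
\end{proof}

\begin{lem}[Steerability of the Auxiliary System]\label{lem:steer}
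For all large $a$, every state of $\X$ can be steered into $\T_0$ by \eqref{eq:aux}.
\end{lem}
\begin{proof}
The states of $\X$ that cannot be so steered form a compact set, which is forward invariant under all inputs. Suppose that it is nonempty along a sequence $a\to\infty$, and let $z_a$ minimize $V_0$ on it. Then
\begin{equation}\label{eq:min}
L_{\Psi_a}V_0(z_a)\ge0\qquad\text{for all }(v,v').
\end{equation}
Taking zero inputs and using \eqref{eq:F}, we find $\mu_a(z_a)>0$. By Lemma~\ref{lem:family}(i), a subsequence of $z_a$ converges to a point $z\in\partial\C\setminus\bigcup_jB(y_j,r)$ with $L_fh(z)\le0$.

\smallskip\noindent\textbf{Case 1: $z\in B(y_j,\varrho)$ for some $j$.}
Then $z\in Q_2$, so $\beta(z_a)=1$ for large $a$. On $\Oo_-$ we have $w_j-f=|L_fh|Y+X\bar v_j$. The inputs $v=\bar v_j/|L_fh(z_a)|$ and $v'=0$ therefore give, at $z_a$,
\[
\Psi_a=f+\Big(\sigma_j+\frac{\mu_a}{|L_fh|}\Big)(w_j-f).
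\]
Since $\mu_a\le(1-\sigma_j)|L_fh|$, this is a convex combination of $f$ and $w_j$. Both decrease $V_0$ on $B(y_j,\varrho)$, which contradicts \eqref{eq:min}.

\smallskip\noindent\textbf{Case 2: $z\notin\bigcup_jB(y_j,\varrho)$.}
Then $F=f$ near $z$. At $z_a$ we have $L_fV_0+\mu_aL_YV_0\ge0$ with $0<\mu_a\le|L_fh|$. Thus $L_YV_0(z_a)>0$ and $L_ZV_0(z_a)\ge0$, so $z\in Q$. Let $\xi:[0,T]\to Q_1$ be the trajectory from $z$ to some $y_j$ given by Lemma~\ref{lem:exits}, and let $\bar v(t)$ be its input. Define
\[
v(t)=\frac{\bar v(t)}{|L_fh(\xi(t))|},\qquad \Psi^0(x,v)=F-(L_Fh)(Y+\beta Xv)\quad\text{on }\Oo_-.
\]
Along $\xi$, we have $\beta=1$ wherever $\sigma<1$. Hence $\Psi^0(\xi,v)=F+(1-\sigma)(\dot\xi-f)$. This equals $\dot\xi$ on the first arc, where $\sigma=0$, and on the second, where $\dot\xi=w_j$ and $\sigma=\sigma_j$. So $\xi$ is a trajectory of $\Psi^0$, which does not depend on $a$.

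Let $x_a$ be the trajectory of \eqref{eq:aux} from $z_a$ with inputs $(v(t),0)$. It stays in $\C$. While it is in a fixed compact neighborhood of $\xi([0,T])$ inside $\Oo_-$,
\[
\Psi_a-\Psi^0=(\mu_a+L_Fh)(Y+\beta Xv),\qquad \mu_a+L_Fh=\frac{d}{dt}h(x_a)\le0.
\]
The time integral of $|\Psi_a-\Psi^0|$ along $x_a$ is therefore at most a constant times $h(z_a)$, which tends to zero. By Gr\"onwall's inequality, $x_a\to\xi$ uniformly on $[0,T]$. In particular, $x_a(T)\to y_j$.

Now set $v'_j=1$ and all other inputs to zero. Then $\Psi_a=P_j$ on $\C\cap\{\chi_j=1\}$. For large $a$, the state follows $\zeta_j$ closely and enters $\T$. There, zero inputs give $\Psi_a=f$, which takes it into $\T_0$. This contradicts the choice of $z_a$.
\end{proof}

The following lemma passes from open-loop steering to feedback, and is independent of the preceding constructions. Averaging several feedbacks can destroy the decrease of a Lyapunov function. With suitable weights, any such loss is accompanied by a much larger expansion of volume.

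\begin{lem}\label{lem:density}
Let $\Psi(x,v)=G_0(x)+\sum_{l=1}^qv_lG_l(x)$, where the fields $G_l$ are locally Lipschitz on $\R^n$ and $v$ ranges over a compact box. Let $\X$ be compact and forward invariant under all inputs. Suppose that every state of $\X$ can be steered into an open set $\T_0$. Then some locally Lipschitz feedback with values in the box takes almost every state of $\X$ into $\T_0$.
\end{lem}
\begin{proof}
After an affine change of inputs, the box is $[-1,1]^q$. Put $\X'=\X\setminus\T_0$ and $H(x,\eta)=\min_v\inner{\eta}{\Psi(x,v)}$. Let $L>0$ be a common Lipschitz constant of the fields $\Psi(\cdot,v)$ on $\X$, and let $c=1/(4L)$.

\smallskip\noindent\textbf{Step 1: a family of functions.}
By compactness, there are $T,d>0$ such that each state of $\X$ can be steered, in time at most $T$, to a state at distance at least $d$ from $\X'$. Choose $s>0$ with $2s^2e^{T/c}<d^2$. Take such trajectories $\xi_j:[0,t_j]\to\X$ from the points of a finite $s$-net of $\X$, and define
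\[
W_{j,t}(x)=t_j-t+c\log\Big(1+\frac{|x-\xi_j(t)|^2}{s^2}\Big),\qquad W=\min_{j,\ t\in[0,t_j]}W_{j,t}.
\]
Then $W\le T+c\log2$ on $\X$. Suppose that $(j,t)$ attains the minimum at $x\in\X'$. The bound on $W$ gives $|x-\xi_j(t)|<d$, so $t<t_j$. The right derivative of $W_{j,t}(x)$ in $t$ is therefore nonnegative. If $v$ is the right limit at time $t$ of the input of $\xi_j$, this means that
\[
\inner{\nabla W_{j,t}(x)}{\Psi(\xi_j(t),v)}\le-1.
\]
Since $|\nabla W_{j,t}(x)|\,|x-\xi_j(t)|\le2c$, we obtain $H(x,\nabla W_{j,t}(x))\le-1+2cL=-1/2$.

By compactness, there is $\Delta>0$ such that $H(x,\nabla W_{j,t}(x))\le-1/3$ whenever $x\in\X'$ and $W_{j,t}(x)\le W(x)+2\Delta$. Select finitely many of these functions, relabeled $W_i$, with $\min_iW_i\le W+\Delta$ on $\X$. Define feedbacks $v^i$ and fields $\Psi^i$ by
\[
v^i_l=-\tanh(\kappa L_{G_l}W_i),\qquad \Psi^i(x)=\Psi(x,v^i(x)).
\]
We have $L_{\Psi^i}W_i\le H(x,\nabla W_i)+q/\kappa$. For a fixed large $\kappa$, it follows that
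\begin{equation}\label{eq:active}
L_{\Psi^i}W_i(x)\le-\tfrac14\qquad\text{if }x\in\X'\text{ and }W_i(x)\le\min_jW_j(x)+\Delta.
\end{equation}
Because $\tanh$ is increasing, we also have
\begin{equation}\label{eq:monotone}
\inner{\nabla W_i-\nabla W_j}{\Psi^i-\Psi^j}\le0\qquad\text{for all }i,j.
\end{equation}

\smallskip\noindent\textbf{Step 2: the feedback.}
For $\epsilon>0$, put
\[
W^\epsilon=-\epsilon\log\sum_ie^{-W_i/\epsilon},\qquad \omega_i=e^{(W^\epsilon-W_i)/\epsilon},\qquad v=\sum_i\omega_iv^i.
\]
The weights $\omega_i$ sum to one, so $v$ takes values in the box, and the closed-loop field is $\bar\Psi=\sum_i\omega_i\Psi^i$. Moreover, $\nabla W^\epsilon=\sum_i\omega_i\nabla W_i$ and $\nabla\omega_i=-\omega_i(\nabla W_i-\nabla W^\epsilon)/\epsilon$. Define
\[
A=\sum_i\omega_iL_{\Psi^i}W_i,\qquad D=-\frac12\sum_{i,j}\omega_i\omega_j\inner{\nabla W_i-\nabla W_j}{\Psi^i-\Psi^j}.
\]
By \eqref{eq:monotone}, $D\ge0$. Expanding the sums gives, almost everywhere,
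\begin{equation}\label{eq:two}
L_{\bar\Psi}W^\epsilon=A+D,\qquad \dv\bar\Psi=\sum_i\omega_i\dv\Psi^i+\frac D\epsilon.
\end{equation}
Let $M_0$ bound all $|\dv\Psi^i|$ on a bounded neighborhood of $\X$, and put $\lambda=6(M_0+2)$. At each point, the indices not covered by \eqref{eq:active} have weight at most $e^{-\Delta/\epsilon}$. We can therefore fix $\epsilon<1/\lambda$ such that $A<-1/6$ on $\X'$, and hence near $\X'$. By \eqref{eq:two}, almost everywhere near $\X'$,
\begin{equation}\label{eq:density}
\dv\bar\Psi-\lambda L_{\bar\Psi}W^\epsilon\ \ge\ -M_0+\frac\lambda6+\Big(\frac1\epsilon-\lambda\Big)D\ \ge\ 2.
\end{equation}

\smallskip\noindent\textbf{Step 3: volume growth.}
With $\rho=e^{-\lambda W^\epsilon}$, inequality \eqref{eq:density} reads $\dv(\rho\bar\Psi)\ge2\rho$. Since $L_{\bar\Psi}W^\epsilon$ is continuous, all sufficiently fine mollifications $\tilde\Psi$ of $\bar\Psi$ satisfy $\dv(\rho\tilde\Psi)\ge\rho$ on a fixed bounded neighborhood $O$ of $\X'$. Let $E\subset\X$ be the compact set of states that never enter $\T_0$ under $\bar\Psi$. Their trajectories stay in $\X'$. Given $t>0$, the flow of a sufficiently fine mollification keeps $E$ inside $O$ up to time $t$. Liouville's formula then gives $e^t\int_E\rho\le\int_O\rho$. Since $t$ is arbitrary, $E$ is null.
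\end{proof}

It remains to recover the feedback from a QP whose nominal controller satisfies \eqref{eq:clf}.

\begin{lem}[Realization by the QP]\label{lem:realize}
Let $p\ge0$, let $a$ be as in Lemma~\ref{lem:family}, and let $\Psi=f+g\hat u$ be obtained from \eqref{eq:aux} by a locally Lipschitz feedback $(v,v')$. There are $k$ and $\gamma$ such that $(V,k,\gamma,a\alpha_0)$ is a design and $u^\star=\hat u$ on $\C$. The feedback $k$ vanishes near the origin and outside a compact set.
\end{lem}
\begin{proof}
Near the origin and outside a compact set, we have $\hat u=0$ and $V=V_0$. Hence the set $\{x\in\C\setminus\{0\}:L_\Psi V\ge0\}$ is compact. By Lemma~\ref{lem:family}(iii), it lies in the open set $S_a$. Let $\vartheta_1$ be a cutoff supported in $S_a$ and equal to one on an open neighborhood $O$ of this compact set. For a small $\epsilon\in(0,1)$, the function $\gamma=\epsilon\gamma_0$ satisfies
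\[
L_fV+\gamma(V)<0\ \text{ on }\R^n\setminus\{0\},\qquad L_\Psi V+\gamma(V)<0\ \text{ on }\C\setminus(O\cup\{0\}).
\]
For a constant $\lambda>0$, define
\begin{equation}\label{eq:k}
\hat\delta=\max\{0,L_\Psi V+\gamma(V)\},\qquad k=\hat u+p\hat\delta\,L_gV-\lambda\vartheta_1L_gh.
\end{equation}
By \eqref{eq:YZX},
\[
L_fV+\inner{L_gV}{k}+\gamma(V)=L_\Psi V+\gamma(V)+p\hat\delta\,|L_gV|^2-\lambda\vartheta_1|L_gh|^2L_YV.
\]
On $\C\setminus(O\cup\{0\})$, we have $\hat\delta=0$ and this expression is negative. On $O$, it is negative for large $\lambda$, since $|L_gh|^2L_YV$ has a positive lower bound on the support of $\vartheta_1$. It is thus negative on a neighborhood of $\C$, except at the origin. Multiply $k$ by a smooth function with values in $[0,1]$ that equals one on $\C$ and is supported in that neighborhood. Since the zero input also satisfies \eqref{eq:clf}, the new $k$ satisfies it on all of $\R^n$.

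For $x\in\C$, the pair $(\hat u,\hat\delta)$ is feasible for \eqref{eq:QP} by Lemma~\ref{lem:family}(ii). Assign the multiplier $p\hat\delta$ to the CLF constraint, the multiplier $\lambda\vartheta_1$ to the barrier with $h_i=h$, and zero to the other barriers. Stationarity follows from \eqref{eq:k}. The CLF constraint is active whenever $\hat\delta>0$, and the barrier constraint is active on $S_a\cap\C$. Hence the KKT conditions hold. The program is convex, and its cost is strictly convex in $u$, so $u^\star=\hat u$.
\end{proof}

\section{CLF Compatibility}

We can now state and prove the main result.

\begin{thm}[Existence of Almost Globally Convergent Designs]\label{thm:main}
Under Assumptions~\ref{as:drift}--\ref{as:rank}, and for any $p\ge0$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The safely steerable states are dense in $\C$.
\item The controller \eqref{eq:QP} has an almost globally convergent design $(V,k,\gamma,\alpha)$.
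\end{enumerate}
Every design as in (ii) is compatible. More generally, its closed loop has no nonempty, compact, Lyapunov stable invariant set in $\C\setminus\{0\}$. The design can be chosen with $L_fV<0$ on $\R^n\setminus\{0\}$, and with $V=V_0$ and $k=0$ near the origin and outside a compact set.
\end{thm}
\begin{proof}
Assume (ii). Along the closed loop, $\dot h_i\ge-\alpha(h_i)$ with $\alpha$ locally Lipschitz, so trajectories that start in $\Int\C$ remain there. Almost every state of $\Int\C$ is therefore safely steerable, which gives (i).

Assume (i). Take $V$ from Proposition~\ref{prop:V}, and fix $a$ for which Lemmas~\ref{lem:family} and~\ref{lem:steer} hold. Lemma~\ref{lem:density} gives a locally Lipschitz feedback for \eqref{eq:aux} that takes every state of $\X$, outside a null set $E$, into $\T_0$. By Lemma~\ref{lem:realize}, its closed loop coincides on $\C$ with that of \eqref{eq:QP} for a design with the stated additional properties. The closed-loop field is $f$ on $\T_0$, so the origin is asymptotically stable and attracts $\T_0$. It is also $f$ on $\C\setminus\X$, so every safe trajectory enters $\X$. The states that fail to converge thus lie in the preimages of $E$ under the flow at integer times. These preimages are null, because the flow maps are locally bi-Lipschitz. This proves (ii).

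Finally, a nonempty compact stable set in $\C\setminus\{0\}$ would have a neighborhood in $\C$ whose trajectories stay away from the origin. Such a neighborhood has positive measure, contrary to (ii).
\end{proof}

\begin{rem}
The exceptional null set cannot be dropped in general. If all of $\C$ were attracted to an asymptotically stable origin, the flow would make $\C$ contractible, which fails around a bounded obstacle.
\end{rem}

\begin{rem}
The four components of the design are chosen together. Theorem~\ref{thm:main} does not assert that changing $V$ alone suffices for a prescribed $k$ or $\alpha$. It also gives no bound on the gains or on the convergence time.
\end{rem}

\subsection{Linear and Fully Actuated Systems}\label{sec:classes}

For several standard classes of plants, the rank conditions hold for all analytic barriers satisfying Assumption~\ref{as:barriers}. These include polynomial barriers of any degree, whose obstacles may be nonconvex or knotted.

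\begin{cor}\label{cor:classes}
Let $n\ge4$, and let the barriers be real analytic and satisfy Assumption~\ref{as:barriers}. Suppose that the plant is one of the following:
\begin{enumerate}[label=(\roman*)]
\item a controllable linear system $\dot x=Ax+Bu$ with $\rank B\ge2$;
\item a smooth system \eqref{eq:plant} with $\rank g(x)=n$ everywhere;
\item a smooth system $\ddot q=f_2(q,\dot q)+g_2(q,\dot q)u$ with state $x=(q,\dot q)$, where $g_2$ has full row rank everywhere.
\end{enumerate}
Then an almost globally convergent design exists if and only if the safely steerable states are dense in $\C$.
\end{cor}
\begin{proof}
In each case, there are linear coordinates $x=(z,y)\in\R^{n-d}\times\R^d$, with $d\ge2$, in which the plant is equivalent under smooth feedback to a controllable system
\begin{equation}\label{eq:normal}
\dot z=A_1z+A_2y,\qquad \dot y=u.
\end{equation}
Hence Assumption~\ref{as:drift} holds after a preliminary feedback, and so does Assumption~\ref{as:rank}(i). If $d\ge3$, then $\D$ is empty. If $d=2$, then $\D\subset\{A_1z+A_2y=0\}$. By controllability, this subspace has dimension $2<n-1$. This proves Assumption~\ref{as:rank}(ii).

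The Lie rank of the sliding system is invariant under feedback, so we compute it for \eqref{eq:normal}, whose sliding fields are analytic. By Nagano's theorem \cite{Nagano1966}, a Lie algebra of analytic vector fields has an integral manifold through every point. Suppose that the integral manifold $O$ through some $x\in\Omega$ has dimension less than $n-1$. Its tangent spaces contain the $d-1$ directions tangent to $\partial\C$ with $\dot z=0$. The projection of $O$ to the $z$-space therefore has constant rank $\dim O-(d-1)<n-d$. After shrinking $O$, its image is a submanifold $O'$ of positive codimension.

Fix $z\in O'$. The vector $A_1z+A_2y$ is tangent to $O'$ for every $y$ with $(z,y)\in O$. These $y$ form a hypersurface of $\R^d$ on which some $h_i(z,\cdot)$ vanishes. If that hypersurface lay in an affine hyperplane, then $h_i(z,\cdot)$ would vanish on the whole hyperplane by analyticity. Since $d\ge2$, this would contradict properness. So these $y$ affinely span $\R^d$, and $A_1z+A_2y$ is tangent to $O'$ for all $y$. All fields of \eqref{eq:normal} are then tangent to $O'\times\R^d$, which contradicts controllability. Assumption~\ref{as:rank}(iii) follows, and Theorem~\ref{thm:main} applies.
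\end{proof}

\subsection{Controllers with Auxiliary States}\label{sec:aux}

In \cite{Reis2024}, the shape of the CLF is governed by additional integrators. If such states may also enter the barrier, three of them remove the restrictions on $n$ and $m$.

Suppose that $\C$ is compact. Let $\bar h$ be a smooth function that is positive on $\Int\C$, is negative outside $\C$, equals $h$ near $\partial\C$, and tends to $-\infty$ at infinity. Consider the extended plant and the single barrier
\begin{equation}\label{eq:extended}
\dot x=f(x)+g(x)u,\qquad \dot\nu=-\nu+u_\nu,\qquad \hat h(x,\nu)=\bar h(x)-|\nu|^2,
\end{equation}
with $\nu,u_\nu\in\R^3$. The safe set $\hat\C=\{\hat h\ge0\}$ projects exactly onto $\C$.

\begin{cor}\label{cor:aux}
Let $n,m\ge1$ be arbitrary. Suppose that Assumptions~\ref{as:drift} and~\ref{as:barriers} hold, that $\C$ is compact, and that \eqref{eq:plant} has full Lie rank at every point of $\C$. Then \eqref{eq:extended} has a design that is almost globally convergent on $\hat\C$ if and only if the safely steerable states of \eqref{eq:plant} are dense in $\C$.
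\end{cor}
\begin{proof}
Assumption~\ref{as:drift} holds for \eqref{eq:extended} with $V_0+|\nu|^2$. The input derivative of $\hat h$ is $(L_g\bar h,-2\nu)$, so Assumption~\ref{as:barriers} is inherited. The dimension is $n+3\ge4$, the Lie rank is full on $\hat\C$, and the input rank is at least three. We check Assumption~\ref{as:rank}(iii).

At a boundary point with $\nu\ne0$, the projection of $\partial\hat\C$ to $x$ is a submersion whose fibers are spheres. Over the smooth functions, the sliding fields generate all fields tangent to these spheres, as well as lifts of $f$ and of each $g_l$. Their Lie rank is therefore $n+2$.

At a point $(x,0)$ with $x\in\Omega$, choose local coordinates $(x',s)$ with $s=h$ and $Y=\partial_s$. The fields $f,g_l$ generate the same module as $\partial_s,Z,X_l$. By the rank hypothesis, the fields $\partial_s^iZ$ and $\partial_s^iX_l$, $i\ge0$, thus have Lie rank $n-1$ on $\{s=0\}$. Use the coordinates $(x',\nu)$ on $\partial\hat\C=\{s=|\nu|^2\}$. There, the sliding fields generate $\partial_{\nu_1},\partial_{\nu_2},\partial_{\nu_3}$, together with $Z$ and $X_l$ evaluated at $s=|\nu|^2$. Bracketing $Z$ or $X_l$ with $\partial_{\nu_1}$ a total of $2i$ times gives a field tangent to $\{\nu=0\}$, whose restriction is a nonzero multiple of $\partial_s^iZ$ or $\partial_s^iX_l$. The Lie rank is again $n+2$.

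A safe steering trajectory $x(t)$ lifts to one in $\Int\hat\C$, from any interior initial state above $x(0)$, by setting $\nu(t)=e^{-t}\big(\bar h(x(t))/\bar h(x(0))\big)^{1/2}\nu(0)$. Conversely, trajectories in $\Int\hat\C$ project into $\Int\C$. The two density conditions are therefore equivalent, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{A Single-Input Example}\label{sec:example}

Without auxiliary states, one input is not enough, even for a controllable linear plant. The obstruction below is of the kind found for planar systems in \cite{Mestres2025}.

\begin{prop}\label{prop:single}
For every $n\ge2$, the chain of integrators $\dot x_i=x_{i+1}$ $(i<n)$, $\dot x_n=u$, admits two barriers satisfying Assumption~\ref{as:barriers} with the following properties. Every state of $\Int\C$ is safely steerable. For every $p\ge0$ and every design, the closed loop has an asymptotically stable equilibrium on $\partial\C$.
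\end{prop}
\begin{proof}
Write $z=(x_1,\dots,x_{n-1})$, so that $\dot z=Az+Bx_n$ with $(A,B)$ controllable. Choose $K_-$ and $K_+$ such that $A+BK_-$ and $-(A+BK_+)$ are Hurwitz. Let $q$ be a positive definite quadratic form whose derivative along $\dot z=(A+BK_+)z$ is positive definite. Let $\varphi$ be smooth, with $\varphi(z)=K_-z-1$ near $z=0$ and $\varphi(z)=K_+z$ for $q(z)\ge1/2$. With $e_1$ the first coordinate vector, define
\[
H(x)=q(z)+(x_n-\varphi(z))^2-1,\qquad h_1(x)=H(x-ce_1),\qquad h_2(x)=H(2ce_1-x).
\]
Take $c$ so large that the two obstacles lie in the slabs $|x_1-c|<c/3$ and $|x_1-2c|<c/3$. If $H=0$ and $L_gH=0$, then $q(z)=1$ and $x_n=K_+z$, so $L_fH>0$. Translations along $e_1$ and the map $(x,u)\mapsto(-x,-u)$ preserve the dynamics. Hence Assumption~\ref{as:barriers} holds.

Let $M$ bound $|x_n|$ on the obstacles. A line parallel to the $x_n$-axis meets the obstacles in at most one interval. A large input therefore takes any state of $\Int\C$ safely to $\{|x_n|>M\}$. Holding $x_n$ constant then leads into one of the obstacle-free half-spaces $\{x_1<c/2\}$ and $\{x_1>3c\}$. Within either half-space, any two states can be joined, since a trajectory is just a function $x_1(t)$ with prescribed derivatives at its ends. The first half-space contains the origin. From the second, move to a state with $x_n<-M$ and hold $x_n$ constant until the first is reached. So all of $\Int\C$ is safely steerable.

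Now fix a design. The drift vanishes on the ray $\{se_1:s>0\}$, so \eqref{eq:clf} gives $k\,L_gV<0$ there. Thus $k$ has a constant sign on the ray. Suppose that $k<0$, so that $L_gV>0$. After minimizing over $\delta$, the cost in \eqref{eq:QP} is a convex, continuously differentiable function of $u$. At $x=ce_1$, its derivative at $u=0$ is $-k+p\gamma(V)L_gV>0$. At this point, $h_1=0$ and $L_gh_1=2$, so the first barrier constraint reads $u\ge0$. The second constraint is inactive at $u=0$. By continuity, the first constraint is active throughout a neighborhood of $ce_1$.

Let $\tilde z$ be the deviation of $z$ from its value at $ce_1$. Near that point, $x_n=\varphi(\tilde z)+\sqrt{1+h_1-q(\tilde z)}$, and the closed loop is
\[
\dot h_1=-\alpha(h_1),\qquad \dot{\tilde z}=(A+BK_-)\tilde z+O(|\tilde z|^2+|h_1|).
\]
This cascade is locally asymptotically stable. If instead $k>0$ on the ray, the reflected argument shows that $2ce_1$ is asymptotically stable.
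\end{proof}

\section{Conclusion}

For smoothly stabilizable systems of dimension at least four, with proper, strict and disjoint barriers and under the rank conditions of Assumption~\ref{as:rank}, the QP framework achieves almost global convergence whenever the safely steerable states are dense. In this class, stable deadlocks and limit cycles can always be removed by redesigning the CLF, the nominal controller and the comparison functions, with the barriers unchanged. The statement fails for single-input systems. On compact safe sets, it extends to all stabilizable plants of full Lie rank after adding three integrators and modifying the barrier.

We have not settled the static problem for multi-input systems in dimensions two and three, where the escape routes need not have disjoint projections. Bounded inputs, intersecting unsafe sets, and quantitative bounds on the gains and convergence times also remain open.

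\end{document}
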